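# The Optimal Convergence Rate of Small-Memory Algorithms for Best Group Subset Selection on Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Group splicing makes one pass over the groups per iteration, and its analysis bounds the number of iterations by a multiple of the logarithm of a signal ratio. We determine the best possible multiple. Let $R$ be the ratio of the total signal to the weakest group signal, let the design have restricted condition number $\kappa$ on sets of $2T$ groups, and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Take any randomized algorithm that scans the groups in a fixed order, with storage and random accesses polynomial in the sample size. When the number of groups is a sufficiently large polynomial, it needs $\log R/\log q^{-2}-O(1)$ passes in the worst case to cover the $s$ true groups with $T$ groups. This holds even when the true groups have comparable norms. Conversely, if $(\kappa-1)^2s/T$ is at most a constant below $4$ and a standard minimum signal condition holds, a staged form of splicing attains this leading constant to any desired accuracy. These conditions include those of the original analysis. If $\kappa$ may be as large as $16T/s$, polynomially many passes can be necessary.

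## 1 Introduction

We work with the regression model
$$y=\sum_{j=1}^J X_j\beta_j^*+\varepsilon\in\mathbb R^n ,$$
where the predictors form $J$ disjoint groups $X_j\in\mathbb R^{n\times p_j}$ and exactly $s$ of the blocks $\beta_j^*$ are nonzero. Best group subset selection minimizes $L(\beta)=\|y-X\beta\|^2/(2n)$ over vectors with at most $T$ nonzero blocks.

Zhang, Zhu, Zhu and Wang [2021] approach this problem by group splicing, which repeatedly trades weak selected groups for promising unselected ones. Each iteration correlates the residual with every group, so it costs one pass over the design. Their Theorem 3 states that, for $T\ge s$, the excess loss contracts by a factor $\mu_T<1$ per iteration. Their iteration counts for $T\ge s$ and their error bounds rest on this factor. We ask how small it can be made, by any algorithm with comparable access to the data.

Suppose that the restricted eigenvalues lie in $[1-\delta,1+\delta]$ with $\delta$ small, and let $t^2$ be the ratio of the largest to the smallest group size. Then their guarantee gives $\mu_T\approx2(1+t)^2\delta^2\ge8\delta^2$. Without groups, the known factors for the squared error are about $2\delta^2$ for hard thresholding pursuit [Foucart, 2011] and $2.62\,\delta^2$ for iterative hard thresholding [Traonmilin et al., 2024]. Lin and Xiao [2015] obtain an accelerated rate for the convex Lasso problem. Khanna and Kyrillidis [2018] add momentum to hard thresholding, but their rate does not improve on the plain method, and they ask when acceleration can be proved.

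The classical lower bounds concern convex problems and gradient oracles [Nemirovski and Yudin, 1983; Nesterov, 2004]. Chen et al. [2016] treat partitioned features under a linear span restriction on the updates. Those results do not address support recovery on a wide design by algorithms that may inspect columns and process them arbitrarily. For that purpose we use pointer chasing [Nisan and Wigderson, 1993], a standard source of multi-pass lower bounds [Guha and McGregor, 2009; Assadi and Sundaresan, 2026].

Our contributions are as follows.

- **A lower bound.** For any spectrum bounds and group sizes, a fixed-order algorithm with small storage and few random accesses needs $\log R/\log q^{-2}-O(1)$ passes once $J$ is large. Order $\log s$ passes can be necessary even if the norms of the true groups agree within a factor of two.
- **A matching algorithm.** Under Conditions (A1)–(A4) below, staged splicing contracts the excess loss by a factor arbitrarily close to $q^2$ per pass, up to a constant prefactor. Thus $q^2\approx\delta^2/4$ is the optimal factor, and it does not depend on $t$. The case $T=s$ is included whenever $\kappa<3$.
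- **A limit to the logarithmic regime.** On designs with condition number $16T/s$, algorithms with small storage and few random accesses can need polynomially many passes.

The lower bounds use no complexity assumptions.

### 1.1 Organization

Section 2 defines the computational model and the staged algorithm. Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendix.

### 1.2 Notations

Norms are Euclidean and $[N]=\{1,\dots,N\}$. For a set $\mathcal A$ of groups, $X_{\mathcal A}$ and $\beta_{\mathcal A}$ are the corresponding submatrix and subvector, and $H_{\mathcal A}$ projects onto the column space of $X_{\mathcal A}$. The true set is $\mathcal A^*$, and $p_{\max}=\max_jp_j$. We always assume $1\le s\le T\le J/2$ and $X_j^\top X_j=nI$. The weakest group signal and the signal ratio are
$$\vartheta=\min_{j\in\mathcal A^*}\|\beta_j^*\|^2,\qquad R=\frac{\|X\beta^*\|^2}{n\vartheta}.$$

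## 2 Methodology

### 2.1 Passes, storage and look-ups

An algorithm always has access to $y$, the dimensions, $T$, a random seed, and the number of steps of each kind it has taken. It sees $X$ one group per step, in two ways.

- A *pass* presents the groups $1,\dots,J$ in order.
- A *look-up*, allowed at any moment, presents one group of the algorithm's choice.

The algorithm has *storage* $B\ge1$ if between steps it retains at most $B$ groups, with their indices and exact entries, and $B$ further bits. Its computation is unrestricted. It outputs a set $\hat{\mathcal A}$ of at most $T$ groups.

Group splicing and hard thresholding pursuit fit this model with storage $O(T)$. In finite precision, proximal gradient methods fit as well, even with dense iterates. Block $j$ of an iterate can be recomputed from $X_j$ and the earlier residuals, so $k$ iterations need only $O(kn)$ stored numbers.

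### 2.2 Staged group splicing

The algorithm below collects incoming groups over $w$ passes before it removes any. It refits after each pass, and its batches shrink geometrically. The shrinking batches make successive gradients almost orthogonal on the relevant coordinates, which yields the conjugate gradient rate.

**Algorithm 1** Staged group splicing

**Require:** $X$, $y$, $T$, a set $\mathcal A^0$ of $T$ groups, integers $w\ge1$ and $K\ge9$.

Put $b=\lfloor T/(2K^w)\rfloor$. For $\ell=0,1,2,\dots$, perform the following steps.

1. Let $\beta^\ell$ be the least squares fit on $\mathcal A^\ell$, and set $\mathcal W_0=\mathcal A^\ell$.
2. For $i=0,\dots,w-1$, make one pass to evaluate $d^i=X^\top(I-H_{\mathcal W_i})y/n$. Let $\mathcal D_i$ be the $bK^{w-i}$ groups outside $\mathcal W_i$ with the largest $\|d^i_j\|$, and set $\mathcal W_{i+1}=\mathcal W_i\cup\mathcal D_i$.
3. Form the *staged candidate*: fit least squares on $\mathcal W_w$ and keep the $T$ groups with the largest coefficient norms.
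4. For $h=0,\dots,T$, form an *ordinary candidate*: replace the $h$ groups of $\mathcal A^\ell$ with the smallest $\|\beta^\ell_j\|$ by the $h$ outside groups with the largest $\|d^0_j\|$.
5. Let $\mathcal A^{\ell+1}$ be the candidate whose least squares loss is smallest.

Ties are broken arbitrarily. An iteration takes $w$ passes and $O(T+w)$ least squares fits. The storage is $O(T)$, and the only look-ups load $\mathcal A^0$.

Batch selection followed by pruning comes from subspace pursuit [Dai and Milenkovic, 2009]. Accepting the best exchange size comes from Zhu et al. [2024]. Unlike Zhang et al. [2021], we do not divide the scores by $p_j$. A later version of their paper also omits this division.

## 3 Theoretical properties

We use the following conditions.

**(A1)** The errors are independent and centered, and $P(|\varepsilon_i|>z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$.

**(A2)** There are $0<c_*<1<c^*$ such that $c_*\|u\|^2\le\|Xu\|^2/n\le c^*\|u\|^2$ whenever $u$ has at most $2T$ nonzero blocks.

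Define
$$\kappa=\frac{c^*}{c_*},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda(R)=\frac{\log R}{\log q^{-2}}.$$

**(A3)** $(\kappa-1)^2s\le4\lambda^2T$ for a constant $\lambda\in(0,1)$.

**(A4)** $\vartheta\ge C_1\sigma^2T(p_{\max}+\log J)/n$ for a sufficiently large constant $C_1$.

Conditions (A1) and (A2) correspond to (C1) and (C2) of Zhang et al. [2021], and their (C5) implies (A4) for large $n$. Their (C3) requires $0<\mu_T<1$, where
$$\mu_T=\frac{2c^*\{(1+\eta_0)(1+t)\omega\}^2}{(1-\eta_0)(c_*-\omega^2/c_*)^3}.$$
Here $\eta_0\in(0,1)$, and $\omega$ bounds $\|X_{\mathcal A}^\top X_{\mathcal B}\|/n$ for disjoint sets of at most $T$ groups.

**Lemma 1.** *If $0<\mu_T<1$, then (A2) holds with some bounds for which $\kappa<2$. Hence (A3) holds with $\lambda=1/2$.*

### 3.1 Lower bound on the number of passes

**Theorem 1.** *Fix $0<c_*<1<c^*$. There are a constant $C_0$, an integer $m\ge2$ and integers $s_k\ge\max\{mk,\,q^{-2(k-1)}\}$, determined by $c_*$ and $c^*$, with the following property.*

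*Let $k\ge2$, $mk\le s\le s_k$, $s\le T\le J/2$ and $\vartheta_0>0$. Let the group sizes be arbitrary, and let $n\ge C_0k^2T(p_{\max}+\log J)$. Then there is a finite family of pairs $(X,\beta^*)$, each having $s$ true groups and satisfying (A2), $\vartheta\ge\vartheta_0$ and $R\le C_0q^{-2k}$, such that:*

*(i) For any noise distribution and any algorithm with at most $k-1$ passes, storage $B$ and at most $Q$ look-ups, some member of the family has*
$$P(\hat{\mathcal A}\supseteq\mathcal A^*)\le\frac{2sT}{J}+14k\left\{\frac{s(k^2B+Q)(Q+1)\log J}{J}\right\}^{1/3}.\tag{1}$$

*(ii) If $s=s_k$, the norms of the true groups differ by a factor of at most two.*

If $k,T\le J^{o(1)}$, the right side of (1) tends to zero when $B,Q\le J^{1/2-a}$ for a fixed $a>0$. Without look-ups, $B\le J^{1-a}$ suffices.

Since $c_*s\le R$, we have $k=\Lambda(s_k)+O(1)$. So by part (ii), logarithmically many passes in $s$ are needed even when the coefficients have bounded dynamic range.

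The hard instances can meet all the assumptions that Zhang et al. [2021] place on the data. Take equal group sizes, $c_*=1-\delta$ and $c^*=1+\delta$ with $\delta\le0.2$, a large $\vartheta_0$, fixed $s$ and $T$, and $J$ a power of $n$.

### 3.2 Attainment of the lower bound

**Theorem 2.** *Fix $\kappa>1$, $\lambda\in(0,1)$ and $\alpha>0$. There are $w$, $K$, $C_1$ and $C_2$, depending only on these three numbers, such that the following holds under (A1)–(A4). With probability at least $1-J^{-T}$, for every $\mathcal A^0$ and every $\ell$, Algorithm 1 satisfies*

*(i) $L(\beta^\ell)-L(\beta^*)\le C_2\,q^{2\ell w/(1+\alpha)}\,\|X\beta^*\|^2/n$;*

*(ii) $\mathcal A^\ell\supseteq\mathcal A^*$ if the number of passes $\ell w$ is at least $(1+\alpha)\Lambda(R)+C_2$.*

*If $\varepsilon=0$, both conclusions hold surely under (A2) and (A3).*

For $T=s$, part (ii) is exact recovery. The constants $C_1$ and $C_2$ from our proof are large, so the theorem identifies the leading term and makes no claim about practical speed.

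**Corollary 1.** *Fix $c_*,c^*$ and an integer $r\ge1$ with $(\kappa-1)^2<4r$. Consider all noiseless instances that satisfy (A2) with $T=rs$ and have signal ratio at most $R$. Let $P^*(R)$ be the least number of passes with which an algorithm, with storage and look-ups polynomial in $n$, covers $\mathcal A^*$ with probability at least $1/2$ on all of them. Then, as $R\to\infty$,*
$$\Lambda(R)-O(1)\le P^*(R)\le(1+o(1))\,\Lambda(R).$$

Without noise, a set of at most $T$ groups that misses a true group has loss at least $c_*\vartheta/2$. So no such algorithm can guarantee loss $C\mu^k\|y\|^2/n$ after $k$ passes with $\mu<q^2$.

For comparison, take $c_*=0.8$, $c^*=1.2$, $\omega=0.2$, $t=1$ and $\eta_0\to0$. Then $\mu_T\approx0.91$, whereas $q^2\approx0.0102$. The coefficients of $\log R$ differ by a factor of about $49$.

### 3.3 Necessity of a condition on the model size

Condition (A3) cannot be removed altogether.

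**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $s$ be even, $s\le T\le J/2$, $\vartheta_0>0$ and $n\ge CT(p_{\max}+\log J)$. There is a family of instances satisfying (A2) with $\kappa\le16T/s$ and $\vartheta\ge\vartheta_0$, whose $s$ true groups have norms within a factor of two. For any noise distribution, an algorithm with at most $P$ passes, storage $B$ and at most $Q$ look-ups that covers $\mathcal A^*$ with probability at least $2/3$ on every member must have*
$$(PB+Q)\log J+T\ge cJ/s .$$

A barrier at model sizes of order $\kappa s$ is known for particular greedy methods [Axiotis and Sviridenko, 2021]. Lin et al. [2026] exclude size $\kappa^{1-a}s$ for polynomial-time sparse least squares under a complexity hypothesis. Theorem 3 is an unconditional counterpart for passes.

## 4 Conclusion

Under (A1)–(A4), the optimal contraction factor per pass for small-memory, fixed-order algorithms is $q^2$. The sparsity constraint therefore neither helps nor hurts the leading term, compared with conjugate gradients on the true groups.

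Three questions remain open. Our lower bound does not cover scanning orders chosen randomly or adaptively. We have not determined the size of $P^*(R)-\Lambda(R)$. For large $\kappa$, we have not located the transition between polynomially and logarithmically many passes in the range $\kappa/16<T/s\le(\kappa-1)^2/4$.

## A Proof

### A.1 Proof of Lemma 1

Since $t\ge1$, the assumption gives $8c^*\omega^2<c_*^3$. This remains true when $c_*,c^*$ are replaced by the best possible bounds, which we now use.

Let $u$ be a unit vector on $2T$ groups, and split these groups at random into halves $\mathcal A,\mathcal B$. Each pair is separated with probability $T/(2T-1)$, so
$$\left|\frac{\|Xu\|^2}{n}-1\right|=\frac{2T-1}{T}\left|E\,\frac{2u_{\mathcal A}^\top X_{\mathcal A}^\top X_{\mathcal B}u_{\mathcal B}}{n}\right|\le2\omega .$$
Thus $c^*-c_*\le4\omega$. If $c^*\ge2c_*$, then $\omega\ge c_*/4$ and $8c^*\omega^2\ge c_*^3$, a contradiction. Widening the bounds slightly ensures $c_*<1<c^*$. □

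### A.2 Two auxiliary lemmas

The first lemma is the usual random embedding argument [Baraniuk et al., 2008], followed by orthonormalization within groups.

**Lemma 2.** *Let $\mathcal Z$ be a collection of at most $J^2$ matrices, each with at most $p_{\max}$ orthonormal columns in a common Euclidean space. Let $0<\zeta\le1/5$ and $n\ge C\zeta^{-2}T(p_{\max}+\log J)$, with $C$ absolute. Then some linear map $\Psi$ into $\mathbb R^n$ satisfies $(1-\zeta)\|v\|\le\|\Psi v\|\le(1+\zeta)\|v\|$ on the span of any $2T$ or fewer members of $\mathcal Z$.*

**Proof.** Give $\Psi$ independent $N(0,1/n)$ entries. On a fixed subspace of dimension $d$, its singular values lie within $\sqrt{d/n}+u$ of $1$ with probability at least $1-2e^{-nu^2/2}$ [Davidson and Szarek, 2001]. Take $u=\zeta/2$ and $d\le2Tp_{\max}$, and sum over at most $J^{4T}$ subspaces. □

Given a design $Z=(Z_1,\dots,Z_J)$ with all $Z_j\in\mathcal Z$, and a coefficient vector $\beta^\circ$, we put
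$$S_j=(Z_j^\top\Psi^\top\Psi Z_j)^{1/2},\qquad X_j=\sqrt n\,\Psi Z_jS_j^{-1},\qquad\beta_j^*=S_j\beta_j^\circ.\tag{2}$$
Then $X_j$ depends only on $Z_j$, we have $X_j^\top X_j=nI$, and $X\beta^*=\sqrt n\,\Psi Z\beta^\circ$. The norm of each coefficient block changes by a factor in $[1-\zeta,1+\zeta]$. With $\theta=(1+\zeta)/(1-\zeta)$, singular value bounds $[a_-,a_+]$ for $Z$ on $2T$ groups become $[a_-/\theta,\theta a_+]$ for $X/\sqrt n$.

The second lemma says that short advice and a few look-ups do not help to invert a permutation. It is a distributional form of a principle of Yao [1990], proved by repeating the challenge, as in Chung et al. [2020].

For a random $W\in[N]$, let $D(W\mid V)$ be the total variation distance between the laws of $(V,W)$ and $(V,U)$, where $U$ is uniform and independent of $V$. Equivalently, it is the expected distance of the conditional law of $W$ from uniform. Replacing $V$ by a function of $V$ cannot increase it.

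**Lemma 3.** *Let $\pi$ be a uniform permutation of $[N]$, and let $\Pi$ be a finite random variable with mutual information $I(\pi;\Pi)\le\Delta$ nats, where $\Delta\ge1$. Let $z\in[N]$ be uniform and independent of $(\pi,\Pi)$. Let $\xi$ be a finite random variable whose law given $(\pi,\Pi,z)$ depends only on $(\Pi,z)$. A procedure that knows $(\Pi,z,\xi)$ adaptively reads at most $Q$ values of $\pi$, with record $Y$. Then*
$$D(\pi^{-1}(z)\mid\Pi,z,\xi,Y)\le6x,\qquad x=\{\Delta(Q+1)/N\}^{1/3}.$$

**Proof.** Assume $x<1/6$, and put $h=\lceil\Delta/x^2\rceil\le2\Delta/x^2$. Run $h$ trials with the same $(\pi,\Pi)$ and fresh copies $(z_i,\xi_i)$. The record of trial $i$ is $O_i=(z_i,\xi_i,Y_i,\pi^{-1}(z_i))$. Put $F_i=(\Pi,O_1,\dots,O_i)$.

Let $P$ be the law of this experiment, and let $P_0$ be its law when $\pi$ is instead independent of $\Pi$. Their Kullback–Leibler divergence is $I(\pi;\Pi)$. By the chain rule, for some $i$ the expected divergence between the two laws of $O_i$ given $F_{i-1}$ is at most $\Delta/h\le x^2$. Let $P'$ draw $F_{i-1}$ from $P$ and then $O_i$ from $P_0(\cdot\mid F_{i-1})$. By Pinsker's inequality, the laws of $F_i$ under $P$ and $P'$ are within $x/\sqrt2$ in total variation.

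Under $P_0$, given $F_{i-1}$, the permutation is uniform subject to at most $(i-1)(Q+1)$ known values. So the preimage of $z_i$ is already known, or is read in trial $i$, with probability at most $h(Q+1)/N\le2x$. Otherwise it is uniform on the positions whose values are still unknown, and this law is within $2x$ of uniform on $[N]$.

Hence $D(\pi^{-1}(z_i)\mid F_{i-1},z_i,\xi_i,Y_i)$ is at most $4x$ under $P'$, and at most $4x+\sqrt2\,x$ under $P$. Dropping the earlier trials from the conditioning finishes the proof. □

### A.3 Proof of Theorem 1

The design consists of many copies of Nesterov's tridiagonal chain, linked by random permutations. Only one copy carries signal.

**Step 1: parameters.** Put
$$\zeta=\frac{\zeta_0}{k},\qquad\theta=\frac{1+\zeta}{1-\zeta},\qquad a_-=\theta\sqrt{c_*},\qquad a_+=\frac{\sqrt{c^*}}{\theta}.$$
Choose $\zeta_0\le1/5$ so small that $a_-^2\le(1+c_*)/2$ and $a_+^2\ge(1+c^*)/2$ for all $\zeta\le\zeta_0$. Let
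$$\gamma=\frac{a_++a_-}{2},\qquad\rho=\frac{a_+-a_-}{a_++a_-}.$$
As a function of $\zeta\in[0,\zeta_0]$, $\log\rho$ is Lipschitz and decreasing, with value $\log q$ at $0$. So $qe^{-C/k}\le\rho\le q$, where $C$ depends only on $c_*,c^*$.

Choose $m\ge2$ with $c^*/(m-1)\le\frac12\min\{1-c_*,c^*-1\}$. Put $s_k=\sum_{i=1}^k\lfloor m\rho^{-2(k-i)}\rfloor$, which has the stated lower bound. Choose integers $m_1,\dots,m_k$ with sum $s$ and
$$m\le m_i\le m\rho^{-2(k-i)} .$$

**Step 2: the design.** Let $N=\lfloor J/s\rfloor\ge J/(2s)$. Arrange $Ns$ groups in $k$ *layers*. Layer $i$ consists of $N$ *bundles* $(i,c)$, $c\in[N]$, of $m_i$ groups each. A pass presents layer $k$ first, then layers $k-1,\dots,1$, and then the leftover groups.

Take orthonormal vectors $e_{i,c}$ and $f_{i,c,l}$ for $i\le k$, $c\le N$ and $l\le m_i$. Set $e_{k+1,c}=0$, and let $\bar f_{i,c}$ be the average of $f_{i,c,l}$ over $l$. For permutations $\pi_1,\dots,\pi_k$ of $[N]$, put
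$$u_{i,c}=\gamma\,(e_{i,\pi_i(c)}-\rho\,e_{i+1,c}).$$
In the design $Z$, the first column of group $l$ in bundle $(i,c)$ is
$$\frac{u_{i,c}}{\sqrt{m_i}}+\nu_i(f_{i,c,l}-\bar f_{i,c}),\qquad\nu_i^2=1+\frac{1-\|u_{i,c}\|^2}{m_i-1}.$$
This is a unit vector, and $\nu_i\in[a_-,a_+]$ by the choice of $m$. All other columns are further fixed orthonormal vectors.

To bound the singular values, split a coefficient vector into three orthogonal parts:

- the part constant on the first columns of each bundle;
- the part with sum zero on the first columns of each bundle;
- the part on all other columns.

Their images under $Z$ are mutually orthogonal. On the first part, $Z$ acts as $(v_{i,c})\mapsto\sum v_{i,c}u_{i,c}$ in orthonormal coordinates. This map is $\gamma(U-\rho V)$ with $U$ an isometry and $\|V\|\le1$. On the second part, $Z$ scales layer $i$ by $\nu_i$. On the third it is an isometry. So all singular values of $Z$ lie in $[\gamma(1-\rho),\gamma(1+\rho)]=[a_-,a_+]$.

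**Step 3: the signal.** Put $c_0=1$ and $c_i=\pi_i^{-1}(c_{i-1})$. Let $\beta^\circ$ equal $M\rho^{i-1}/\sqrt{m_i}$ on each first column of bundle $(i,c_i)$, and zero elsewhere, where $M>0$. The sum telescopes:
$$Z\beta^\circ=M\gamma\sum_{i=1}^k\rho^{i-1}(e_{i,c_{i-1}}-\rho\,e_{i+1,c_i})=M\gamma\,e_{1,1}.$$

Each group is determined by its index and at most one permutation value, so at most $JN\le J^2$ matrices occur in the whole family. Apply Lemma 2 once to this collection and define $(X,\beta^*)$ by (2). Then (A2) holds, and $X\beta^*$ does not depend on the permutations. Moreover,
$$\vartheta\ge\frac{M^2(1-\zeta)^2\rho^{2(k-1)}}{m},\qquad R\le\theta^2\gamma^2m\,\rho^{-2(k-1)}\le C_0q^{-2k}.$$
A large $M$ gives $\vartheta\ge\vartheta_0$.

If $s=s_k$, then $m_i\ge\frac23m\rho^{-2(k-i)}$ for every $i$. The true norms then differ by a factor of at most $\theta\sqrt{3/2}<2$, which proves (ii).

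**Step 4: simulation by a protocol.** Draw the permutations independently and uniformly. Fix the noise and the seed. Then $y$ is fixed and the algorithm is deterministic. We may assume that it makes exactly $k-1$ passes.

Give $\pi_i$ to player $i$. This player runs the algorithm while layer $i$ is presented, and then writes its state on a common blackboard. Player $k$ also handles the steps before the first pass, and player $1$ handles the steps after layer $1$. For a look-up, the active player writes the index, and the owner of that group, if any, writes the relevant permutation value.

On our family there are at most $\{2(J^2+1)\}^B\le J^{4B}$ states. Including a flag for the message type, a state takes at most $6B\log_2J$ bits and a look-up takes at most $6\log_2J$ bits. The transcript therefore has entropy at most
$$\Delta=6(k^2B+Q)\log J\quad\text{nats}.$$

For $i<k$, let $\Pi_i$ be the transcript at the moment when player $i$ takes over in pass $i$. Let $\Pi_k$ be the complete transcript. We use two facts.

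(a) The permutations are independent given $\Pi_i$. Indeed, each message depends only on its writer's permutation and on earlier messages, so the inputs consistent with a transcript form a product set.

(b) Between $\Pi_i$ and $\Pi_{i+1}$, player $i+1$ only answers look-ups, because layer $i+1$ precedes layer $i$ in pass $i$.

**Step 5: induction.** Let $x$ be as in Lemma 3. We show that $D(c_i\mid\Pi_i)\le6ix$.

Up to $\Pi_1$, at most $Q$ values of $\pi_1$ have been read. They reveal $c_1$ with probability at most $Q/N$, and otherwise $c_1$ is uniform on the unread positions. So $D(c_1\mid\Pi_1)\le2Q/N\le6x$, where we may assume $x\le1$.

For the inductive step, let $\xi=(\pi_j)_{j\ne i+1}$, which determines $c_i$. By (a), $\pi_{i+1}$ is independent of $(c_i,\xi)$ given $\Pi_i$. By (b), $\Pi_{i+1}$ is determined by $\Pi_i$, $\xi$ and a record $Y$ of at most $Q$ adaptively read values of $\pi_{i+1}$. Hence
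$$D(c_{i+1}\mid\Pi_{i+1})\le D(\pi_{i+1}^{-1}(c_i)\mid\Pi_i,c_i,\xi,Y)=E\,\phi(\Pi_i,c_i).$$
Here $\phi(\tau,z)\in[0,1]$ is the value of $D(\pi_{i+1}^{-1}(z)\mid\xi,Y)$ in the following experiment. Draw $\pi_{i+1}$ given $\Pi_i=\tau$, and independently draw $\xi$ given $\{\Pi_i=\tau,c_i=z\}$. If that event is null, draw $\xi$ given $\Pi_i=\tau$.

For an independent uniform $z$, Lemma 3 gives $E\,\phi(\Pi_i,z)\le6x$. Since $0\le\phi\le1$,
$$E\,\phi(\Pi_i,c_i)\le E\,\phi(\Pi_i,z)+D(c_i\mid\Pi_i)\le6(i+1)x.$$

Finally, the output is a function of $\Pi_k$ and meets at most $T$ bundles of layer $k$. It therefore covers $\mathcal A^*$ with probability at most $T/N+6kx$. Substitute $N\ge J/(2s)$ and use $6\cdot12^{1/3}<14$. Averaging over the noise and the seed gives (1) on average over the family, hence for some member. □

### A.4 Two lemmas on exchanges

In this subsection and the next, $X$, $y$ and $\varepsilon$ are divided by $\sqrt n$. Define
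$$\tau=\frac1{\sqrt K-1},\qquad\kappa_K=\kappa\left(\frac{1+\tau}{1-\tau}\right)^2,\qquad q_K=\frac{\sqrt{\kappa_K}-1}{\sqrt{\kappa_K}+1},\qquad\eta=\min\left\{\frac15,\ \frac{1-\lambda}{4\kappa},\ q_K^w\right\}.$$
We assume (A2), (A3) and
$$\nu:=\max_{|\mathcal U|\le2T}\|H_{\mathcal U}\varepsilon\|\le\eta\sqrt{c_*\vartheta}.\tag{3}$$

For a set $\mathcal A$ of $T$ groups, put
$$e(\mathcal A)=\|(I-H_{\mathcal A})X\beta^*\|,\qquad\Phi(\mathcal A)=\|(I-H_{\mathcal A})y\|^2-\|\varepsilon\|^2 .$$
Thus $\Phi$ is twice the excess loss. By (A2),
$$e(\mathcal A)^2\ge c_*\sum_{j\in\mathcal A^*\setminus\mathcal A}\|\beta_j^*\|^2.\tag{4}$$
Expanding the square gives
$$\Phi(\mathcal A)=e(\mathcal A)^2+2\langle(I-H_{\mathcal A})X\beta^*,\varepsilon\rangle-\|H_{\mathcal A}\varepsilon\|^2 .$$
The inner product is at most $\nu\,e(\mathcal A)$ in absolute value. Together with (3) and (4), this yields
$$\begin{aligned}&\Phi(\mathcal A)\le0&&\text{if }\mathcal A\supseteq\mathcal A^*,\\ &\nu\le\eta\,e(\mathcal A)\ \text{ and }\ \tfrac12e(\mathcal A)^2\le\Phi(\mathcal A)\le2e(\mathcal A)^2&&\text{otherwise.}\end{aligned}\tag{5}$$

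In the next two lemmas, $\mathcal A=\mathcal A^\ell$ does not contain $\mathcal A^*$, and $e=e(\mathcal A)$. The first refines the exchange argument of Axiotis and Sviridenko [2021], which requires $T>\kappa^2s/4$.

**Lemma 4.** *Some ordinary candidate $\mathcal A'$ satisfies $\Phi(\mathcal A')\le(1-g)\Phi(\mathcal A)$, where $g=(1-\lambda)/(16\kappa)$.*

**Proof.** Write $\beta=\beta^\ell$, $d=d^0$, $\mathcal M=\mathcal A^*\setminus\mathcal A$, $\mathcal F=\mathcal A\setminus\mathcal A^*$ and $\mathcal U=\mathcal A\cup\mathcal A^*$. Let $\tilde\beta$ be the least squares fit on $\mathcal U$, and put $v=\tilde\beta-\beta$ and $G=X_{\mathcal U}^\top X_{\mathcal U}$.

Then $Gv_{\mathcal U}=d_{\mathcal U}$, which vanishes outside $\mathcal M$. Also $\|Xv\|=\|(H_{\mathcal U}-H_{\mathcal A})y\|\ge e-\nu\ge e/2$. Therefore
$$\|d_{\mathcal M}\|\ge\sqrt{c_*}\,\|Xv\|\ge\sqrt{c_*}\,e/2.\tag{6}$$

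Subtracting a multiple of the identity does not change an off-diagonal block of $G^{-1}$. So such a block has norm at most $\frac12(1/c_*-1/c^*)=(\kappa-1)/(2c^*)$. Since $\|\tilde\beta_{\mathcal F}\|\le\|\tilde\beta-\beta^*\|\le\nu/\sqrt{c_*}$, (5) and (6) give
$$\|\beta_{\mathcal F}\|\le\|v_{\mathcal F}\|+\frac{\eta e}{\sqrt{c_*}}\le\left(\frac{\kappa-1}{2}+2\eta\kappa\right)\frac{\|d_{\mathcal M}\|}{c^*}.$$

Take the exchange of size $h=|\mathcal M|$, with outgoing set $\mathcal S_1$ and incoming set $\mathcal S_2$. Then $\|d_{\mathcal S_2}\|\ge\|d_{\mathcal M}\|$. Since $h/|\mathcal F|=h/(T-s+h)\le s/T$, (A3) and the choice of $\eta$ give
$$\|\beta_{\mathcal S_1}\|\le\sqrt{s/T}\,\|\beta_{\mathcal F}\|\le\frac{1+\lambda}{2}\cdot\frac{\|d_{\mathcal M}\|}{c^*}.$$

Set the blocks of $\beta$ in $\mathcal S_1$ to zero and those in $\mathcal S_2$ to $d_{\mathcal S_2}/c^*$. This changes at most $2T$ blocks, and refitting can only lower the loss. By (A2) and $d_{\mathcal S_1}=0$,
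$$\Phi(\mathcal A)-\Phi(\mathcal A')\ge\frac{\|d_{\mathcal S_2}\|^2}{c^*}-c^*\|\beta_{\mathcal S_1}\|^2\ge\frac{1-\lambda}{2}\cdot\frac{\|d_{\mathcal M}\|^2}{c^*}\ge\frac{(1-\lambda)e^2}{8\kappa}.$$
Now apply (5). □

Let $\mathcal H$ be the set of missing true groups that are large on the current scale:
$$\mathcal H=\{j\in\mathcal A^*\setminus\mathcal A:\ \|\beta_j^*\|^2>\eta^2e^2/(c^*s)\}.$$

**Lemma 5.** *If $|\mathcal H|\le b$, the staged candidate $\mathcal A'$ satisfies $\Phi(\mathcal A')\le676\,\kappa\,q_K^{2w}\,\Phi(\mathcal A)$.*

**Proof.** Let $\bar\beta$ agree with $\beta^*$ on $\mathcal A\cup\mathcal H$ and vanish elsewhere. Then
$$\|X(\beta^*-\bar\beta)\|\le\eta e.\tag{7}$$
If $\mathcal H$ were empty, (7) would give $e\le\eta e$. So $b\ge1$.

Put $\mathcal D_w=\mathcal H\setminus\mathcal W_w$ and $\mathcal U=\mathcal W_w\cup\mathcal D_w$. Then $|\mathcal U|\le T+2bK^w\le2T$. For $0\le i\le w$, define
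$$r_i=(H_{\mathcal U}-H_{\mathcal W_i})y,\qquad d^i=X^\top(I-H_{\mathcal W_i})y,\qquad g_i=\|d^i_{\mathcal D_i}\|.$$
We have $X_{\mathcal U}^\top r_i=d^i_{\mathcal U}$, and $\langle r_i,r_j\rangle=\|r_j\|^2$ for $i\le j$. We claim that
$$\|r_w\|\le2q_K^w\|r_0\|.\tag{8}$$

*The gradients are almost orthogonal.* The vector $d^i_{\mathcal U}$ is supported on $\mathcal D_i\cup\dots\cup\mathcal D_w$. For $l\ge1$, no group of $\mathcal D_{i+l}$ has a larger score in pass $i$ than any group of $\mathcal D_i$. Also $|\mathcal D_{i+l}|\le K^{-l}|\mathcal D_i|$. Hence $\|d^i_{\mathcal D_{i+l}}\|\le K^{-l/2}g_i$.

For fixed $l$, the pieces $d^i_{\mathcal D_{i+l}}$ have disjoint supports. Apply the triangle inequality over $l$ and use $\sum_{l\ge1}K^{-l/2}=\tau$. For all real $a_0,\dots,a_w$, this gives
$$(1-\tau)^2\sum_ia_i^2g_i^2\le\Big\|\sum_ia_id^i_{\mathcal U}\Big\|^2\le(1+\tau)^2\sum_ia_i^2g_i^2 .$$
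Every $r$ in the column space of $X_{\mathcal U}$ satisfies $c_*\|r\|^2\le\|X_{\mathcal U}^\top r\|^2\le c^*\|r\|^2$.

To prove (8) we may assume $r_w\ne0$. Then all $r_i$ are nonzero, and so are all $g_i$. The Gram matrix $\Gamma$ of the vectors $r_i/g_i$ has its spectrum in $[(1-\tau)^2/c^*,\,(1+\tau)^2/c_*]$. Its condition number is therefore at most $\kappa_K$.

*The inverse of $\Gamma$ is tridiagonal.* The vectors $r_0-r_1,\dots,r_{w-1}-r_w,r_w$ are mutually orthogonal. So $E\Gamma E^\top$ is diagonal for an invertible bidiagonal matrix $E$. It follows that $\Gamma^{-1}=E^\top(E\Gamma E^\top)^{-1}E$ is tridiagonal.

We now use the polynomial argument of Demko et al. [1984]. A rescaled Chebyshev polynomial $f$ of degree $w$ has $f(0)=1$ and $|f|\le2q_K^w$ on the spectrum of $\Gamma^{-1}$. The matrix $\Gamma f(\Gamma^{-1})-\Gamma$ is a polynomial in $\Gamma^{-1}$ of degree at most $w-1$, so its $(0,w)$ entry is zero. Thus
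$$\Gamma_{0w}=\big(\Gamma^{1/2}f(\Gamma^{-1})\Gamma^{1/2}\big)_{0w}\le2q_K^w\sqrt{\Gamma_{00}\Gamma_{ww}} .$$
Since $\langle r_0,r_w\rangle=\|r_w\|^2$, this is (8).

*Pruning.* We have $\|r_0\|\le e+\nu\le2e$. By (5) and (7), $\|H_{\mathcal U}y-X\bar\beta\|\le2\eta e$. The least squares fit $\hat\beta$ on $\mathcal W_w$ satisfies $X\hat\beta=H_{\mathcal U}y-r_w$, so
$$\|\hat\beta-\bar\beta\|\le(4q_K^w+2\eta)\,e/\sqrt{c_*}.$$
Let $\hat\beta'$ keep the $T$ largest blocks of $\hat\beta$. Since $\bar\beta$ has at most $T$ nonzero blocks, $\|\hat\beta'-\bar\beta\|\le2\|\hat\beta-\bar\beta\|$. Using (7) and $\eta\le q_K^w$,
$$e(\mathcal A')\le\|X(\hat\beta'-\bar\beta)\|+\eta e\le13\sqrt\kappa\,q_K^w\,e .$$
By (5), $\Phi(\mathcal A')\le2e(\mathcal A')^2$ and $e^2\le2\Phi(\mathcal A)$. The lemma follows. □

### A.5 Proof of Theorem 2

Since $q_K\to q$ as $K\to\infty$, we can choose $K$ with $q_K<q^{1/(1+\alpha)}$. Then choose $w$ with
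$$676\,\kappa\,q_K^{2w}\le q^{2w/(1+\alpha)}.$$
This fixes $\eta$.

For each set of $2T$ groups, take a $\frac12$-net of the unit sphere of its column space, of size at most $5^{2Tp_{\max}}$. The sub-Gaussian tail bound and a union bound give $\nu^2\le C\sigma^2T(p_{\max}+\log J)/n$ with probability at least $1-J^{-T}$. As $c_*\ge1/\kappa$, (A4) with a large $C_1$ then implies (3). If $\varepsilon=0$, (3) is immediate.

The current set is always a candidate, so $\Phi(\mathcal A^\ell)$ never increases. By (5), once $\mathcal A^\ell$ contains $\mathcal A^*$, all later sets do. Before that time, call an iteration *crowded* if $|\mathcal H|>b$. We show that only boundedly many iterations are crowded.

In a crowded iteration, $|\mathcal H|>s/(2K^w)$. By (4), at least half of the groups in $\mathcal H$ have $\|\beta_j^*\|^2\le2e^2/(c_*|\mathcal H|)$. So at least $s/(4K^w)$ true groups $j$ satisfy
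$$\frac{c_*s\|\beta_j^*\|^2}{4K^w}\le e^2<\frac{c^*s\|\beta_j^*\|^2}{\eta^2}.$$
By (5), this places $\Phi(\mathcal A^\ell)$ in an interval that depends only on $j$ and whose endpoints have ratio $16\kappa K^w/\eta^2$. By Lemma 4, $\Phi$ lies in that interval for at most $1+g^{-1}\log(16\kappa K^w/\eta^2)$ iterations. Summing over the $s$ true groups, the number of crowded iterations is at most
$$C_3=4K^w\{1+g^{-1}\log(16\kappa K^w/\eta^2)\}.$$

Lemma 5 applies to every other iteration before $\mathcal A^*$ is covered. Since $\Phi(\mathcal A^0)\le2\|X\beta^*\|^2$, we obtain for all $\ell$
$$\Phi(\mathcal A^\ell)\le2\,q^{2w(\ell-C_3)/(1+\alpha)}\|X\beta^*\|^2 .$$
This is (i).

If $\mathcal A^\ell$ misses a true group, then $\Phi(\mathcal A^\ell)\ge c_*\vartheta/2\ge\vartheta/(2\kappa)$ by (4) and (5). Hence $\ell w\le(1+\alpha)\Lambda(4\kappa R)+wC_3$, which gives (ii). □

### A.6 Proof of Corollary 1

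The upper bound follows from Theorem 2, applied with each $\alpha>0$. The storage and the number of look-ups are $O(T)$, and (A2) forces $2T\le n$.

For the lower bound, suppose $B,Q\le n^a$ with $a\ge1$ an integer. Take $k=\lfloor\Lambda(R/C_0)\rfloor$, $s=mk$, $T=rs$, groups of size one, and $J=n^{2a+1}$. For large $n$, Theorem 1 applies and the right side of (1) is below $1/2$. So at least $k$ passes are needed. □

### A.7 Proof of Theorem 3

We reduce from set disjointness. Two players hold sets $E_1,E_2\subseteq[N]$ with $|E_1\cap E_2|\le1$. Deciding whether they intersect, with error at most $1/3$, requires $\Omega(N)$ bits of communication, even with public randomness [Kalyanasundaram and Schnitger, 1992; Razborov, 1992].

Let $N=\lfloor J/s\rfloor$ and $m=s/2$. Use two consecutive layers, each with $N$ bundles of $m$ groups. Take orthonormal vectors $e_0$, $e_c$, $e_{i,c}$ and $f_{i,c,l}$. Put $u_{i,c}=(-1)^ie_c$ if $c\in E_i$, and $u_{i,c}=e_{i,c}$ otherwise. The first column of group $l$ in bundle $(i,c)$ is the unit vector
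$$\chi\left(\frac{u_{i,c}}{\sqrt m}+f_{i,c,l}-\bar f_{i,c}+\frac{e_0}{\sqrt{2T}}\right),\qquad\chi^2=\frac{2T}{2T+1}.$$
All other columns are further fixed orthonormal vectors.

Suppose $E_1\cap E_2=\{c\}$. Let $z$ be the normalized indicator of the $s$ first columns in bundles $(1,c)$ and $(2,c)$. Then $Zz$ is a fixed multiple of $e_0$. We take $\beta^\circ$ to be a large fixed multiple of $z$.

Let $z'$ be $z$ with its sign reversed on one bundle. For $v$ supported on at most $2T$ first columns in the two layers,
$$F(v):=\chi^{-2}\|Zv\|^2=\|v'\|^2+\langle z',v\rangle^2+\frac{(\mathbf 1^\top v)^2}{2T},\qquad v'=v-\langle z,v\rangle z .$$
Thus $F(v)\le3\|v\|^2$. The entries of $v$ outside the two bundles have sum at most $\sqrt{2T}\|v'\|$ in absolute value, so
$$s\langle z,v\rangle^2\le2(\mathbf 1^\top v)^2+4T\|v'\|^2\le4T\,F(v).$$
Hence $\|v\|^2\le5(T/s)F(v)$. On $2T$ groups, $Z$ therefore has spectrum bounds $\chi^2s/(5T)<1<3\chi^2$, whose ratio is $15T/s$.

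Apply Lemma 2 and (2) with $\zeta=1/200$ to the at most $2J$ possible groups. This gives $\kappa\le15\theta^4T/s\le16T/s$ and true norms within a factor $\theta<2$. The vector $X\beta^*$ is the same for all intersecting pairs of sets. These instances form the family.

The players use public randomness for the noise and the seed, so both know $y$. They simulate the algorithm as in A.3 with $O((PB+Q)\log J)$ bits, using the same $y$ if their sets are disjoint. With $O(T)$ more bits, they check whether some output group has its bundle index in both sets. They report an intersection only in that case.

This protocol is always correct on disjoint sets, and it is correct with probability at least $2/3$ on intersecting sets. The disjointness bound completes the proof. □
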